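# An elementary proof of generic convergence for the power-like iteration by polar decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Jiang and Chu introduced an alternating iteration, normalized by the polar decomposition, that updates two factor matrices of a Tucker approximation together. Their main theorem states that it converges for generic data. This paper gives a short, self-contained proof. Each iterate exactly solves the stationarity equations of a nearby problem. A count of parameters then shows that every entry of the associated orthogonal projectors nearly solves a fixed polynomial equation in one variable, whose roots are generically simple. It follows that, for every symmetric positive definite data matrix outside the zero set of one nonzero polynomial, and for every starting point, both the orbits and the iterates converge, and they do so R-linearly. The proof uses no Riemannian geometry, parameter continuation, Sard's theorem or Łojasiewicz inequality.

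## 1 Introduction

Let $\mathcal S(p,q)$, $p\ge q\ge 1$, be the set of real $p\times q$ matrices with orthonormal columns. Write $\langle A,B\rangle=\operatorname{trace}(A^\top B)$, and let $\|\cdot\|$ be the Frobenius norm. Let $\mathcal W$ be the space of real symmetric matrices of order $p_1p_2$. A matrix $W=[W_{ij}]\in\mathcal W$, partitioned into blocks of order $p_1$, defines two linear maps

$$
\mathcal A(Q):=\sum_{i,j=1}^{p_2}\pi_{ij}W_{ij},\qquad \mathcal B(P):=\big[\langle W_{ij},P\rangle\big]_{i,j=1}^{p_2},\tag{1}
$$

where $P$ and $Q=[\pi_{ij}]$ are symmetric of orders $p_1$ and $p_2$. Our subject is the system

$$
\begin{cases}\mathcal A(YY^\top)X=XH,\\ \mathcal B(XX^\top)Y=YK,\end{cases}\tag{2}
$$

in which $X\in\mathcal S(p_1,q_1)$, $Y\in\mathcal S(p_2,q_2)$, and $H,K$ are symmetric positive semi-definite. Dong, Jiang and Chu [1], who write $Q_1,Q_2$ for $X,Y$, proposed solving it by the scheme

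$$
\begin{cases}\mathcal A(Y_sY_s^\top)X_s=X_{s+1}H_{s+1},\\ \mathcal B(X_{s+1}X_{s+1}^\top)Y_s=Y_{s+1}K_{s+1},\end{cases}\tag{3}
$$

each line of which is a polar decomposition.

The system comes from low rank tensor approximation. When all but two factors of a Tucker approximation are held fixed, the best choice of the remaining two maximizes $\|\Omega(Y\otimes X)\|^2$ for a certain matrix $\Omega\in\mathbb R^{m\times p_1p_2}$. The first order condition is (2) with $W=\Omega^\top\Omega$. As in [1], we take $m\ge p_1p_2$ and $\Omega$ of full column rank, so that $W$ is positive definite. The objective depends on $X$ only through the orbit $[X]:=\{XU\mid U\in\mathcal S(q_1,q_1)\}$, and likewise on $Y$.

The main result of [1] is that, for generic $W$, the orbits $([X_s],[Y_s])$ converge [1, Theorem 3] and so do the iterates [1, Corollary 4]. We take "generic" in the strong, algebraic sense: the positive definite matrix $W$ need only satisfy $D(W)\ne0$, where $D$ is a nonzero polynomial depending on the dimensions alone. Every positive definite matrix has the form $\Omega^\top\Omega$, so the excluded matrices $\Omega$ also lie in a proper algebraic subset.

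The proof in [1] establishes interlacing inequalities for traces and builds a Riemannian metric on the space of orbits. It then obtains isolated solutions from the parameter continuation theorem [12, Theorem 7.1.1]. A second route goes through the Łojasiewicz gradient inequality. Uschmajew [13] used it for the higher-order power method, and Li and Zhang [8] for a class of polar iterations that includes (3). That route reaches every positive definite $W$, which the argument below does not, but it rests on a deep theorem about real analytic functions. Generic linear rates for related methods were obtained by Hu and Li [3] and by Hu and Ye [4,5], using in addition the generic nondegeneracy of critical points. A recent analysis of alternating iterations for the full Tucker problem is given in [9].

Our proof replaces this machinery with the fact that $N+1$ rational functions of $N$ variables satisfy a polynomial relation, which is proved by counting coefficients. The relation gives convergence of the orbits and an error bound at the same time. The error bound makes the steps summable. This yields convergence of the iterates, which [1] infers from a brief remark on cross-sections, and the linear rate, which [1] observes numerically.

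Several ingredients are familiar. The ascent estimate is of the kind found in [1,6,8]. Turning a residual into a perturbation of the data is standard for eigenvalue problems [7]. The parameter count underlies the Euclidean distance degree [2], and our polynomials are relatives of the distance polynomial in [11]. The observation on sequences with vanishing increments goes back to Ostrowski and is also used in [1]. The passage from an error bound to a rate follows Luo and Tseng [10]. Our contribution is to draw the error bound directly from the backward error and the polynomial relation. None of the cited results is used in the proofs.

## 2 Basics

We represent the orbits of $X$ and $Y$ by the projectors $P=XX^\top$ and $Q=YY^\top$, and denote the compact set of all such pairs $(P,Q)$ by $\mathcal G$. The map $([X],[Y])\mapsto(P,Q)$ is a continuous bijection from the compact space of orbits onto $\mathcal G$. Convergence of orbits is therefore the same as convergence of projectors. Put

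$$
N:=\dim\mathcal W,\qquad n:=q_1(p_1-q_1)+q_2(p_2-q_2).
$$

In this section $W\in\mathcal W$ need not be definite. The letter $C$ denotes constants that may depend on $W$.

### 2.1 Bilinear formulation

By (1), the matrices $\mathcal A(Q)$ and $\mathcal B(P)$ are symmetric, and the objective is the bilinear form

$$
f(P,Q):=\langle W,Q\otimes P\rangle=\langle\mathcal A(Q),P\rangle=\langle\mathcal B(P),Q\rangle.\tag{4}
$$

Call $(P,Q)\in\mathcal G$ *stationary* if $\mathcal A(Q)$ commutes with $P$ and $\mathcal B(P)$ commutes with $Q$. Near such a pair, $f$ changes only to second order.

**Lemma 1** *If $(P_*,Q_*)$ is stationary, then for all $(P,Q)\in\mathcal G$,*

$$
|f(P,Q)-f(P_*,Q_*)|\le C\big(\|P-P_*\|^2+\|Q-Q_*\|^2\big).
$$

*Proof* With $\Delta=P-P_*$ and $\Gamma=Q-Q_*$, bilinearity gives

$$
f(P,Q)-f(P_*,Q_*)=\langle\mathcal A(Q_*),\Delta\rangle+\langle\mathcal B(P_*),\Gamma\rangle+\langle W,\Gamma\otimes\Delta\rangle.
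$$

The matrix $J=I-2P_*$ satisfies $J^2=I$ and commutes with $A=\mathcal A(Q_*)$. Expanding $P^2=P$ gives $J\Delta+\Delta J=2\Delta^2$. Multiply by $AJ$ and take traces to obtain $\langle A,\Delta\rangle=\langle AJ,\Delta^2\rangle$. So the first term is $O(\|\Delta\|^2)$. In the same way the second is $O(\|\Gamma\|^2)$, and the third is $O(\|\Gamma\|\|\Delta\|)$. $\square$

### 2.2 Backward error

For a symmetric matrix $A$, let

$$
\operatorname{off}_P(A):=(I-P)AP+PA(I-P).
$$

In an orthonormal basis in which $P=\operatorname{diag}(I,0)$, this map erases the two diagonal blocks of $A$. It is thus a projection onto a space $\mathcal T_P$ of dimension $q_1(p_1-q_1)$ that is orthogonal to $P$. It vanishes exactly when $A$ commutes with $P$. The corresponding statements hold for $Q$.

Given $(P,Q)\in\mathcal G$, define

$$
E(W,P,Q):=\frac1{q_2}\,Q\otimes\operatorname{off}_P(\mathcal A(Q))+\frac1{q_1}\operatorname{off}_Q(\mathcal B(P))\otimes P.\tag{5}
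$$

This element of $\mathcal W$ is linear in $W$ and polynomial in $(P,Q)$.

**Lemma 2** *Fix $(P,Q)\in\mathcal G$. The pair is stationary if and only if $E(W,P,Q)=0$. The linear map $W\mapsto W-E(W,P,Q)$ has rank at most $N-n$.*

*Proof* For $R\in\mathcal T_P$ and $S\in\mathcal T_Q$, let $M=q_2^{-1}Q\otimes R+q_1^{-1}S\otimes P$. The maps (1), formed with $M$ in place of $W$, satisfy

$$
\mathcal A_M(Q)=\frac{\langle Q,Q\rangle}{q_2}R+\frac{\langle S,Q\rangle}{q_1}P=R,\qquad
\mathcal B_M(P)=\frac{\langle R,P\rangle}{q_2}Q+\frac{\langle P,P\rangle}{q_1}S=S.
$$

Hence $(R,S)\mapsto M$ is injective, which proves the first claim. These identities also give $E(M,P,Q)=M$. The matrices $M$ therefore form an $n$-dimensional subspace of the kernel of $W\mapsto W-E$. $\square$

Taking $M=E$ in this computation shows that $(P,Q)$ is exactly stationary for the data $W-E$. In this sense $E$ is a backward error.

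### 2.3 Algebraic dependence

A pair $(P,Q)$ depends on $n$ parameters. Once it is chosen, $W-E$ depends on at most $N-n$ more. The $N$ coordinates of $W-E$, together with any one entry of $P$ or $Q$, must therefore be related.

**Lemma 3** *Let $h(P,Q)$ be a fixed entry of $P$ or of $Q$. There is an irreducible real polynomial $F_h$ on $\mathcal W\times\mathbb R$ such that*

$$
F_h\big(W-E(W,P,Q),\,h(P,Q)\big)=0\qquad\text{for all }W\in\mathcal W,\ (P,Q)\in\mathcal G.\tag{6}
$$

*Proof* Consider the projectors

$$
P=Z(Z^\top Z)^{-1}Z^\top,\qquad Z=\begin{bmatrix}I\\U\end{bmatrix},\quad U\in\mathbb R^{(p_1-q_1)\times q_1}.
$$

These are the matrices $XX^\top$ for which the top square block of $X$ is invertible, so they are dense among the projectors of rank $q_1$. Treating $Q$ alike, we parametrize a dense subset of $\mathcal G$ by rational functions of $u\in\mathbb R^n$ with no real poles. By continuity it suffices to prove (6) on this subset.

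Identify $\mathcal W$ with $\mathbb R^N$ and write $W-E=L(u)W$, where $L(u)$ is an $N\times N$ matrix of rational functions. By Lemma 2, its minors of order greater than $N-n$ vanish identically. Over the field $\mathbb R(u)$ it therefore factors as $L=L_1L_2$, where $L_1$ has $N-n$ columns.

For $v\in\mathbb R^{N-n}$, the vector $(L_1(u)v,\,h(u))$ consists of $N+1$ rational functions of the $N$ variables $(u,v)$. Write them as $g_1/g_0,\dots,g_{N+1}/g_0$, with polynomials $g_i$ of degree at most $c$. On polynomials $F$ of degree at most $d$, the linear map

$$
F\longmapsto g_0^{\,d}\,F(g_1/g_0,\dots,g_{N+1}/g_0)
$$

sends a space of dimension $\binom{d+N+1}{N+1}$ into one of dimension $\binom{cd+N}{N}$. For large $d$ the first number exceeds the second. So some $F\ne0$ satisfies $F(L_1(u)v,h(u))\equiv0$. Since rational functions form a field, one irreducible factor $F_h$ of $F$ has the same property. Substituting $v=L_2(u)W$ gives (6). $\square$

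The next statement is the only place where data are excluded as nongeneric.

**Corollary 1** *There is a nonzero polynomial $D$ on $\mathcal W$ with the following property. If $D(W)\neq0$, then for each entry $h$ the polynomial $\varphi_h(t):=F_h(W,t)$ is nonzero, has no multiple root, and satisfies*

$$
|\varphi_h(h(P,Q))|\le C\,\|E(W,P,Q)\|\qquad\text{for all }(P,Q)\in\mathcal G.\tag{7}
$$

*Proof* There are polynomials $a,b$ in $(W,t)$ and a nonzero polynomial $D_h$ in $W$ alone such that

$$
aF_h+b\,\partial_tF_h=D_h.
$$

Indeed, if $F_h$ does not involve $t$, take $a=1$ and $b=0$. Otherwise $F_h$ is irreducible in $\mathbb R(W)[t]$ by Gauss's lemma, and so is coprime to its derivative. Apply the Euclidean algorithm and clear denominators.

Let $D=\prod_hD_h$. If $D(W)\ne0$, then $\varphi_h$ and $\varphi_h'$ have no common zero, which proves the first two claims. By (6),

$$
\varphi_h(h)=F_h(W,h)-F_h(W-E,h).
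$$

Now (7) follows because $E$ and $h$ are bounded on $\mathcal G$, and a polynomial is Lipschitz on bounded sets. $\square$

## 3 Convergence analysis

From now on $W$ is positive definite, with least eigenvalue $\lambda>0$. For $(P,Q)\in\mathcal G$, formula (4) gives

$$
x^\top\mathcal A(Q)x=\langle W,Q\otimes xx^\top\rangle\ge\lambda q_2\|x\|^2.
$$

Thus $\mathcal A(Q)\succeq\lambda I$, and similarly $\mathcal B(P)\succeq\lambda I$. The left sides of (3) have full column rank, so every starting point determines a unique sequence. Write $P_s=X_sX_s^\top$, $Q_s=Y_sY_s^\top$, and

$$
\delta_s:=\big(\|X_{s+1}-X_s\|^2+\|Y_{s+1}-Y_s\|^2\big)^{1/2}.
$$

The notation $O(\cdot)$ now refers to $s\to\infty$, with $W$ and the starting point fixed.

### 3.1 Diminishing increments

We need two estimates on the scheme, one for the gain in $f$ and one for the backward error.

**Lemma 4** *For every positive definite $W\in\mathcal W$ and every starting point,*

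$$
f(P_{s+1},Q_{s+1})-f(P_s,Q_s)\ge\lambda\delta_s^2,\tag{8}
$$

$$
\|E(W,P_s,Q_s)\|=O(\delta_s).\tag{9}
$$

*Moreover, $\delta_s\to0$.*

*Proof* Let $A=\mathcal A(Q_s)$ and $\Delta=X_{s+1}-X_s$. Orthonormality gives $X_{s+1}^\top\Delta+\Delta^\top X_{s+1}=\Delta^\top\Delta$. Since $AX_s=X_{s+1}H_{s+1}$ with $H_{s+1}\succeq0$,

$$
\begin{aligned}
f(P_{s+1},Q_s)-f(P_s,Q_s)&=\langle A\Delta,\Delta\rangle+2\langle AX_s,\Delta\rangle\\
&=\langle A\Delta,\Delta\rangle+\langle H_{s+1},\Delta^\top\Delta\rangle\ \ge\ \lambda\|\Delta\|^2.
\end{aligned}
$$

Adding the same estimate for the update of $Y_s$ proves (8). As $f$ is bounded on $\mathcal G$, it follows that $\delta_s\to0$.

Next, (3) implies

$$
(I-P_{s+1})\mathcal A(Q_s)P_s=0,\qquad (I-Q_{s+1})\mathcal B(P_{s+1})Q_s=0.
$$

The differences $P_{s+1}-P_s$ and $Q_{s+1}-Q_s$ have norm at most $2\delta_s$. Replacing $s+1$ by $s$ therefore changes each left side by $O(\delta_s)$. Adding the transposes shows that $\operatorname{off}_{P_s}(\mathcal A(Q_s))$ and $\operatorname{off}_{Q_s}(\mathcal B(P_s))$ are $O(\delta_s)$, which proves (9). $\square$

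### 3.2 Convergence of orbits

We can now prove [1, Theorem 3], together with an error bound.

**Theorem 1** *Let $W\in\mathcal W$ be positive definite with $D(W)\ne0$, where $D$ is the polynomial of Corollary 1. For every starting point, the orbits generated by (3) converge. More precisely, $(P_s,Q_s)$ tends to a stationary pair $(P_*,Q_*)$, and*

$$
\|P_s-P_*\|+\|Q_s-Q_*\|=O(\delta_s).\tag{10}
$$

*Proof* Fix an entry $h$ and put $h_s=h(P_s,Q_s)$. By (7) and (9),

$$
\varphi_h(h_s)=O(\delta_s).\tag{11}
$$

Every accumulation point of the bounded sequence $\{h_s\}$ is thus a root of $\varphi_h$. Since $h_{s+1}-h_s\to0$, every number between $\liminf h_s$ and $\limsup h_s$ is an accumulation point. A nonzero polynomial has finitely many roots, so $h_s$ converges to a root $h_*$.

This root is simple, so $\varphi_h(t)=(t-h_*)\psi(t)$ with $\psi(h_*)\ne0$. Dividing (11) by $\psi(h_s)$ for large $s$ gives $h_s-h_*=O(\delta_s)$. This holds for every entry, which proves (10). Finally, (9) gives $E(W,P_*,Q_*)=0$, and the limit is stationary by Lemma 2. $\square$

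### 3.3 Convergence of iterates

The error bound yields [1, Corollary 4], with a rate.

**Theorem 2** *Let $W\in\mathcal W$ be positive definite with $D(W)\ne0$. For every starting point, there are a solution $(X_*,Y_*)$ of (2) and a number $\rho\in(0,1)$ such that*

$$
\|X_s-X_*\|+\|Y_s-Y_*\|=O(\rho^s).
$$

*Proof* Let $e_s=f(P_*,Q_*)-f(P_s,Q_s)$, which is nonnegative by (8). By Lemma 1, (10) and (8), there is a constant $C>\lambda$ such that, for all large $s$,

$$
e_s\le C\delta_s^2\le\frac C\lambda\,(e_s-e_{s+1}).
$$

Thus $e_{s+1}\le\rho^2e_s$ with $\rho=(1-\lambda/C)^{1/2}$. Since $\lambda\delta_s^2\le e_s$, we obtain $\delta_s=O(\rho^s)$. The iterates therefore form a Cauchy sequence, and their distance from the limit is at most $\sum_{r\ge s}\delta_r=O(\rho^s)$.

The symmetric positive semi-definite matrices $H_{s+1}=X_{s+1}^\top\mathcal A(Q_s)X_s$ converge as well, and so do the matrices $K_{s+1}$. Passing to the limit in (3) gives (2). $\square$

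## 4 Examples

Two small examples illustrate the argument. The first displays the polynomials of Sect. 2.3.

**Example 1** Let $p_1=2$ and $q_1=p_2=q_2=1$. Then $Q=1$, and (3) is the ordinary power method for $W$. Write

$$
W=\begin{bmatrix}a&b\\b&c\end{bmatrix},\qquad P=\begin{bmatrix}x&y\\y&1-x\end{bmatrix},\quad y^2=x(1-x),
$$

and put $\gamma=(a-c)^2+4b^2$. Stationarity means $(a-c)y=b(2x-1)$, and squaring gives $\gamma x(1-x)=\gamma y^2=b^2$. We may therefore take

$$
F_h=\gamma\,t(1-t)-b^2\qquad\text{and}\qquad F_h=\gamma\,t^2-b^2
$$

for the diagonal and off-diagonal entries of $P$, respectively. Their discriminants are $\gamma(a-c)^2$ and $4\gamma b^2$, so Corollary 1 holds with $D=b(a-c)$. The power method converges for every positive definite $W$, so the condition $D(W)\neq0$ is sufficient but not necessary.

The second example explains why Theorem 2 needs a proof of its own.

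**Example 2** Let $X_s\in\mathcal S(2,2)$, $s\ge1$, be the rotation through the angle $\log s$. The orbit $[X_s]$ is constant and the increments are square summable, yet $X_s$ has no limit. This sequence is not generated by (3). It shows that convergent orbits and diminishing increments do not by themselves force the representatives to converge. For the scheme (3) with generic $W$, the bound (10) excludes such drift.

## 5 Conclusion

For positive definite $W$ outside the zero set of one nonzero polynomial, the power-like iteration by polar decomposition converges R-linearly from every starting point. The proof needs two estimates on the scheme: a step of length $\delta_s$ raises the objective by at least $\lambda\delta_s^2$, and the backward error is $O(\delta_s)$. A count of parameters then reduces the question to polynomials in one variable. Because these have finitely many roots, the orbits converge. Because the roots are simple, the iterates converge too.

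## References

1. Dong, B., Jiang, N., Chu, M.T.: Nonlinear power-like iteration by polar decomposition and its application to tensor approximation. Numer. Math. **144**, 729–749 (2020)
2. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., Thomas, R.R.: The Euclidean distance degree of an algebraic variety. Found. Comput. Math. **16**, 99–149 (2016)
3. Hu, S., Li, G.: Convergence rate analysis for the higher order power method in best rank one approximations of tensors. Numer. Math. **140**, 993–1031 (2018)
4. Hu, S., Ye, K.: Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations. Math. Program. **199**, 1305–1364 (2023)
5. Hu, S., Ye, K.: Generic linear convergence for algorithms of non-linear least squares over smooth varieties. arXiv:2503.06877 (2025)
6. Journée, M., Nesterov, Y., Richtárik, P., Sepulchre, R.: Generalized power method for sparse principal component analysis. J. Mach. Learn. Res. **11**, 517–553 (2010)
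7. Kahan, W., Parlett, B.N., Jiang, E.: Residual bounds on approximate eigensystems of nonnormal matrices. SIAM J. Numer. Anal. **19**, 470–484 (1982)
8. Li, J., Zhang, S.: Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation. arXiv:1912.10390 (2019)
9. Li, R.-C., Wang, L., Yang, M.: Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793 (2026)
10. Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178 (1993)
11. Ottaviani, G., Sodomaco, L.: The distance function from a real algebraic variety. arXiv:1807.10390 (2018)
12. Sommese, A.J., Wampler, C.W.: The Numerical Solution of Systems of Polynomials Arising in Engineering and Science. World Scientific, Hackensack (2005)
13. Uschmajew, A.: A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586 (2014)
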